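# Four Cells Suffice: Optimal Convergence of Bayesian Histogram Filters for Location Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We construct a Bayesian histogram filter that uses four cells at all times and estimates a scalar location parameter from dependent measurements. Its mean-squared error (MSE) is controlled by a smoothed Fisher information, with no assumption of a noise density, moments or contraction. Under a variance bound the MSE tends to zero at rate $1/n$, whereas the earlier convergence theorem for histogram filters uses exponentially many cells to reach a neighborhood of zero. The filter is asymptotically as accurate as the exact Bayes filter when the Fisher information is finite, and within a constant factor of it for a broad class of nonregular densities. For i.i.d. noise of any law, its sample size is optimal up to logarithms among all estimators that tolerate measurement jitter.**

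## I. Introduction

We consider the recursive estimation of a fixed parameter $\theta\in\mathcal X=[-\Gamma,\Gamma]$ from measurements

$$x_n=\theta+z_n, \tag{1}$$

where the law of $z_n$ may depend on everything observed before time $n$. Such dependence arises whenever a robot uses its current belief to choose its next sensing action.

De, Ribeiro, Moran and Koditschek [1] analyzed a histogram approximation of the Bayes filter for this problem, in which accuracy is bought by adding cells. We show that, for the MSE, a fixed number of well-placed cells is enough.

### A. Brief Literature Survey

The main result of [1], Theorem 11, assumes unbiased measurements of bounded variance, likelihoods with bounded derivative, and a Bayes update that contracts the MSE by a factor $\alpha<1$. The number of cells doubles at regular intervals. The conclusion is that the MSE approaches a ball of radius $\tau/(1-\alpha)$, where $\tau>0$ collects the approximation errors. Adaptive partitions are proposed there as future work.

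For regular models, efficient recursive estimators are classical [2], [3], and extend to dependent data [4]. Gaussian approximations of the Bayes filter [5] now have Bernstein–von Mises theorems under smoothness conditions [6], [7], and general bounds on accumulated approximation error appear in [8]. The closest grid method is that of Gerber and Heine [9]. It handles multimodal, regular i.i.d. models and converges almost surely at rate $n^{-1/2}(\log n)^{(1+\epsilon)/2}$, once the grid size exceeds a model-dependent threshold. Estimation with finitely many memory states is studied in [10], [11].

When the noise density has jumps or cusps, the best rate can be faster and is governed by the Hellinger distance [12]–[14]. The estimators in those works use the whole sample. Gupta, Lee, Price and Valiant [15], [16] treat arbitrary i.i.d. noise by Gaussian smoothing, a device used earlier by Stone [17], and obtain sharp confidence bounds in terms of the smoothed Fisher information. At fixed confidence, the smoothing radius in [16] is of order $n^{-1/8}$. For uniform noise this gives a squared error bound of order $n^{-9/8}$, while the optimal order is $n^{-2}$.

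### B. Organization and Contributions of this Paper

We smooth with a *band-limited* kernel. Section III shows that the resulting likelihood is locally regular with absolute constants, whatever the noise law. The smoothing radius can therefore shrink in proportion to the estimation error itself.

Our contributions are (a) a four-cell filter in Section IV-A, (b) a finite-sample convergence theorem for arbitrary dependent noise in Section IV-B, which removes the error floor, the growth in cell count, and the smoothness and contraction hypotheses of [1], and (c) lower bounds in Section V showing that the filter attains the optimal constant for regular noise, the optimal order for a broad class of nonregular noise, and a nearly optimal jitter-tolerant sample size for every i.i.d. noise law. Recursive efficiency in regular models is not itself new. We know of no earlier recursive estimator with the distribution-free bound of Theorem 10, or with the guarantees of Corollary 13 and Theorem 14 at a model-independent memory size.

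Several ingredients are borrowed. Dither is standard in quantization [18], and inflating the noise to suit a grid is familiar in robotics [19]. Our search phase is a form of noisy bisection [20], and our tracking phase is a form of assumed-density filtering [5]. A pair of cooperating filters appears in [9], stopping by accumulated information in [21], and the supermartingale approach in [1].

## II. Model Assumptions

The filter draws independent dither variables $u_n$ from the density $\phi$ defined below. Let $\mathcal F_n$ be generated by $(x_i,u_i)_{i\le n}$, with $u_n$ independent of $\mathcal F_{n-1}$ and $z_n$ jointly.

Our only standing assumption is that the conditional law $\mu_n$ of $z_n$ given $\mathcal F_{n-1}$ is known. That is, it is a function of the past that does not involve $\theta$. This translation structure is also used in [1, Prop. 6], and Remark 11 dispenses with it under the other hypotheses of [1]. All upper bounds hold for each fixed $\theta\in\mathcal X$, and hence for every prior.

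The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript, as in $C_\eta$, indicates dependence on a parameter. We fix an absolute constant $\eta_*>0$ small enough for the finitely many requirements of the form $C\eta_*\le1$ below. We write $\mathsf E[Y;G]$ for $\mathsf E[Y\,\mathbb I(G)]$.

### A. Smoothed Fisher Information

Let $J(\mu)=\int (f')^2/f$ if $\mu$ has an absolutely continuous density $f$, and $J(\mu)=\infty$ otherwise. The functional $J$ is positive and lower semicontinuous under weak convergence [22, Sec. 4.4]. Define the probability density

$$\phi(u)\propto\int_{u-1}^{u+1}\left(\frac{\sin(t/6)}{t/6}\right)^6\mathrm dt .$$

It is even, and its Fourier transform vanishes outside $[-1,1]$. The integral of $\sin^6(t/6)$ over any interval of length two is bounded below, so

$$c(1+|u|)^{-6}\le\phi(u)\le C(1+|u|)^{-6}. \tag{2}$$

For a *radius* $r>0$, put $\phi_r(u)=\phi(u/r)/r$. Given $\mathcal F_{n-1}$, the dithered measurement $y_n=x_n+ru_n$ has density $g(\cdot-\theta)$, where $g=\mu_n*\phi_r$. Its Fisher information

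$$I_n(r):=J(\mu_n*\phi_r)$$

is $\mathcal F_{n-1}$-measurable. If $\mathsf E[z_n^2\mid\mathcal F_{n-1}]\le\sigma^2$, then Cauchy–Schwarz applied to $1=-\int yg'(y)\,\mathrm dy$ gives

$$I_n(r)\ge(\sigma^2+Cr^2)^{-1}. \tag{3}$$

## III. Approximate Representations

The filter of [1] uses nested uniform partitions whose cell width $d_n$ tends to zero. After each Bayes update, it sets the level of each cell to the larger of the updated density at the centroid and $\rho/(2\Gamma)$. We first check that this operator has to be changed if the error floor is to be removed.

**Proposition 1.** *For i.i.d. standard normal noise, $0<\rho\le1/4$ and any $\theta$, the MSE of the filter of [1] has positive limit inferior.*

*Proof.* The normal likelihood $\ell$ at a centroid is at most $e^{d_n^2/8}$ times its average over the cell. For large $n$, the histogram therefore has mass at most $2$ and levels at least $\rho/(2\Gamma)$. After a measurement $x\ge\Gamma$, the Bayes update gives $[-\Gamma,0.9\Gamma]$ probability at most

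$$\frac{80\,\ell(x\mid0.9\Gamma)}{\rho\,\ell(x\mid0.95\Gamma)} .$$

This is below $0.05$ for all $x$ beyond some $x_*$, and the updated mean then exceeds $0.8\Gamma$.

For $x\in[x_*,x_*+1]$, evaluation at centroids changes the density by a uniform factor $1+o(1)$, and raising the levels adds mass at most $\rho$. The estimate thus exceeds $\Gamma/4$, whether or not the histogram is renormalized. Symmetrically, it is below $-\Gamma/4$ when $-x\in[x_*,x_*+1]$. Both events have positive probability independent of $n$, and on one of them the error exceeds $\Gamma/4$. □

### A. Band-Limited Likelihoods

The next result is a weighted form of Bernstein's inequality, proved by the standard reproducing-kernel argument. Its useful feature is that the error bounds are proportional to $\sqrt I$, however small the information $I$ may be.

**Proposition 2.** *Let $\mu$ be any probability law, $g=\mu*\phi_r$, $\|q\|_g^2=\int q^2/g$ and $I=\|g'\|_g^2$. Then $g$ is smooth and positive, and*

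1) *$|g'|\le Cg/r$, so that $0<I\le C/r^2$,*
2) *$\|g'(\cdot-t)-g'\|_g\le C(|t|/r)\sqrt I$ for $|t|\le r$,*
3) *$\|g(\cdot-t)-g\|_g\le C|t|(1+|t|/r)^3\sqrt I$ for all $t$.*

*Proof.* By scaling, take $r=1$. From (2), $\phi(y+t)\le C(1+|t|)^6\phi(y)$. Integrating against $\mu$ gives the first of the following bounds, and a change of variables then gives the second:

$$g(y+t)\le C(1+|t|)^6g(y),\qquad\|q(\cdot-t)\|_g\le C(1+|t|)^3\|q\|_g. \tag{4}$$

Fix a Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$. Then $\phi=\phi*\chi$, so $g=g*\chi$. In particular $g$ is smooth, $g'=g*\chi'$ and $g''=g'*\chi'$.

1) By (4), $|g'(y)|\le Cg(y)\int(1+|t|)^6|\chi'(t)|\,\mathrm dt$. Also $I>0$, since $g$ is not constant.

2) Minkowski's inequality and (4) give

$$\|g''\|_g\le\int|\chi'(t)|\,\|g'(\cdot-t)\|_g\,\mathrm dt\le C\sqrt I .$$

Apply them again to $g'(\cdot-t)-g'=-\int_0^tg''(\cdot-s)\,\mathrm ds$.

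3) Apply them to $g(\cdot-t)-g=-\int_0^tg'(\cdot-s)\,\mathrm ds$. □

### B. Two-Cell Histograms

**Definition 3** (Histogram and Update)**.** A two-cell histogram with *center* $m$ and *scale* $a$ has cells $[m-2a,m)$ and $[m,m+2a)$. It is *flat* if their masses are equal. Its Bayes update at radius $r$ evaluates the likelihood of $y_n$ at the centroids $m\mp a$. Equivalently, it multiplies the left and right masses by $1-D_n$ and $1+D_n$ and renormalizes, where

$$D_n=\frac{g(y_n-m-a)-g(y_n-m+a)}{g(y_n-m-a)+g(y_n-m+a)},\qquad g=\mu_n*\phi_r .$$

An updated flat histogram has mean $m+aD_n$. The approximation step moves the partition to this mean and narrows it.

**Definition 4** (Approximation)**.** Given a closed interval $W$, replace the updated flat histogram by the flat histogram with center and scale

$$m^+=\Pi_W(m+aD_n),\qquad a^+=\big(a^{-2}+I_n(r)\big)^{-1/2}, \tag{5}$$

where $\Pi_W$ is the projection onto $W$.

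**Proposition 5.** *Let $m,a,r$ be $\mathcal F_{n-1}$-measurable, $\Delta=m-\theta$, $I=I_n(r)$ and $0<\epsilon\le\eta_*$. Whenever $a+|\Delta|\le3\epsilon r$,*

1) $|D_n|\le C\epsilon$,
2) $\big|\mathsf E[D_n\mid\mathcal F_{n-1}]+a\Delta I\big|\le C\epsilon a(a+|\Delta|)I$,
3) $\mathsf E[D_n^2\mid\mathcal F_{n-1}]\le(1+C\epsilon)a^2I$.

*Proof.* Condition on $\mathcal F_{n-1}$, so that $\zeta=y_n-\theta$ has density $g$. Put $\Lambda_t=g(\zeta-t)/g(\zeta)$ and $\psi=-g'(\zeta)/g(\zeta)$. Then $\mathsf E\Lambda_t=1$ and $\mathsf E\psi^2=I$. For $|t|\le3\epsilon r$, Proposition 2 gives

$$|\Lambda_t-1|\le C\epsilon,\qquad\|\partial_t\Lambda_t-\psi\|_{\mathcal L_2}\le C\epsilon\sqrt I .$$

Define $U=\frac12(\Lambda_{\Delta+a}-\Lambda_{\Delta-a})$ and $V=\frac12(\Lambda_{\Delta+a}+\Lambda_{\Delta-a})-1$. Both are bounded in absolute value by $C\epsilon$. Integrating in $t$ shows that

$$\|U-a\psi\|_{\mathcal L_2}\le C\epsilon a\sqrt I,\qquad\|V-\Delta\psi\|_{\mathcal L_2}\le C\epsilon(a+|\Delta|)\sqrt I. \tag{6}$$

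Since $D_n=U/(1+V)$, claims 1) and 3) follow. For 2), write

$$D_n=U-UV+\frac{UV^2}{1+V}.$$

We have $\mathsf EU=0$. By (6) and Cauchy–Schwarz, $\mathsf E[UV]$ differs from $a\Delta I$ by at most $C\epsilon a(a+|\Delta|)I$. The last term has absolute expectation at most $C\epsilon\,\mathsf E|UV|\le C\epsilon a(a+|\Delta|)I$. □

## IV. A Bayes Filter using Four Cells

Proposition 5 applies only near $\theta$, and a histogram that loses $\theta$ may settle on a false mode. We therefore run two histograms. One supplies the estimate while the other starts afresh from all of $\mathcal X$.

Fix $0<\eta\le\eta_*$ and define:

- Tolerances $\eta_k=\eta$ (the *constant schedule*) or $\eta_k=\eta/k$ (the *decaying schedule*).
- Resolutions $\delta_0=\Gamma$ and $\delta_k=\eta_k\delta_{k-1}$.
- Tracking radii $r_k=\delta_{k-1}/\eta_k$, all at most $R:=\Gamma/\eta$.

### A. Implementation with Histograms

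For each $k\ge1$, *run* $k$ is a two-cell filter that first searches and then tracks.

*1) Search:* Start with the window $W=\mathcal X$. While its half-width $L$ exceeds $\delta_{k-1}$, perform the following *stage*. Place a flat histogram on $W$, so that $a=L/2$. Apply Bayes updates at radius $L/\eta$, keeping the cells fixed, until the measurements of this stage satisfy

$$\sum I_n(L/\eta)\ge48L^{-2}\log(L/\delta_{k+1}). \tag{7}$$

Then delete the outer quarter of $W$ on the side of the lighter cell, breaking ties by a fixed rule.

*2) Tracking:* The final window has half-width $L\in(\frac34\delta_{k-1},\delta_{k-1}]$. Place a flat histogram on it, and keep $W$ fixed from now on. At each step, apply the Bayes update at radius $r_k$ followed by the approximation (5).

*3) Handover:* Time is divided into epochs $k=0,1,\dots$. In epoch $k$, run $k$ continues and run $k+1$ is started, and both receive each measurement. Each pauses once it is tracking with scale $a\le\delta_{k+1}$. The epoch ends when both have paused, and run $k$ is discarded before the next measurement. Epoch $0$ involves only run $1$.

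The estimate $\widetilde\theta_n$ is the mean of run $k$'s histogram throughout epoch $k\ge1$, and is $0$ in epoch $0$. The filter stores four cells and a fixed number of scalars, and never revisits a measurement. Each step uses at most four values of smoothed densities and two values of $I_n$.

For $0<\delta<\delta_1$, let $k$ be the index with $\delta_{k+1}\le\delta<\delta_k$, and define

$$T(\delta):=\text{the first time in epoch }k\text{ at which run }k\text{ has scale }a\le\delta .$$

This stopping time may be infinite if the measurements carry too little information. We bound it next. The weights in the statement allow sensors of varying quality, and taking $w_n=1$ bounds $T(\delta)$ itself.

**Proposition 6.** *Suppose $I_n(r)\ge w_n\underline I(r)$ for all $n$ and $0<r\le R$, where $w_n\in[0,1]$ and $\underline I>0$. Put $S(\delta)=\sum_{n\le T(\delta)}w_n$.*

1) *If $1/\underline I(r)\le v+Br^2$, then*

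$$S(\delta)\le(1+C\eta_k)\,v\delta^{-2}+C_\eta(1+B)\log^p(\Gamma/\delta),$$

*with $p=3$ for the constant schedule and $p=7$ for the decaying schedule.*

2) *For the constant schedule,*

$$S(\delta)\le C_\eta\sum_{j\ge0:\,2^j\delta\le R}(j+1)^2(1+N_j),$$

*where $N_j$ is the supremum of $1/(r^2\underline I(r))$ over $2^j\delta\le r\le\min\{2^{j+1}\delta,R\}$.*

*Proof.* Collecting information $Q$ at radius $r$ costs total weight at most $1+Q/\underline I(r)$. In epoch $i$, the new run collects (7), with $k=i+1$, for each $L=\Gamma(3/4)^l>\delta_i$. It then collects at most $\delta_{i+1}^{-2}$ at radius $r_{i+1}$. The old run collects at most $\delta_{i+1}^{-2}$ at radius $r_i$. The weight of the epoch is the larger of the two costs. In epoch $k$, reaching $T(\delta)$ requires at most $\delta^{-2}-\delta_k^{-2}$ at radius $r_k$.

1) Summing a geometric series, the terms proportional to $v$ in epoch $i$ total at most

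$$v\delta_{i+1}^{-2}+Cv\delta_i^{-2}\log(\delta_i/\delta_{i+2})\le(1+C\eta_{i+1})\,v\delta_{i+1}^{-2}.$$

Summing over $i<k$ and adding $v(\delta^{-2}-\delta_k^{-2})$ gives the first term.

For the remaining terms, put $b=\log(\Gamma/\delta)$. Then $k\le b$ and $\log(\Gamma/\delta_{k+1})\le3b$. There are at most $Cb^2$ search stages, each contributing at most $1+CBb/\eta^2$. There are at most $2k$ tracking segments, each contributing at most $1+Br_i^2/\delta_{i+1}^2\le1+4B\eta_k^{-6}$ for some $i\le k$. Finally, $\eta_k$ equals $\eta$ or is at least $\eta/b$, according to the schedule.

2) All the radii above lie in $[\delta,R]$. Those in the $j$th dyadic range belong to at most $C(j+1)$ search stages and at most two tracking segments. Each such stage costs at most $1+C_\eta(j+1)N_j$, and each segment at most $1+\eta^{-6}N_j$. □

### B. Convergence Proof using Supermartingales

Our main result is Theorem 10. Lemma 7 bounds the cost of losing $\theta$ during a search. Lemma 8 derives a one-step contraction, which takes the place of the hypothesis in [1], and Lemma 9 iterates it.

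Fix a run $k$, and regard its state as frozen when it is paused or discarded. Let $G_k$ be the event that its search ends with $\theta\in W$. Put $Z_k=4L^2$ if $\theta$ is deleted in the stage of half-width $L$, and $Z_k=0$ if it is never deleted. The windows are nested, so $Z_k$ bounds every later squared error of a run that has lost $\theta$.

**Lemma 7.** *The search error obeys $\mathsf E[Z_k]\le16\eta_k^2\delta_{k+1}^2$.*

*Proof.* Consider a stage that begins with $\theta\in W$. Deletion is possible only if $\theta$ lies in an outer quarter. By symmetry take the right one, so that $-2a\le\Delta\le-a$. Proposition 5 applies with $\epsilon=\eta$ and gives $\mathsf E[D_n\mid\mathcal F_{n-1}]\ge(1-C\eta)a^2I_n$, where $I_n=I_n(L/\eta)$. Taylor expansion gives

$$\sqrt{\frac{1-D_n}{1+D_n}}\le1-D_n+\left(\tfrac12+C\eta\right)D_n^2,$$

and therefore

$$\mathsf E\left[\sqrt{\frac{1-D_n}{1+D_n}}\;\middle|\;\mathcal F_{n-1}\right]\le1-\frac{a^2I_n}{3}. \tag{8}$$

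Let $O_n$ be the ratio of the left mass to the right mass. By (8), $\sqrt{O_n}\exp(\frac14a^2\sum I_i)$ is a nonnegative supermartingale during the stage, starting at one. Deleting $\theta$ requires $O_n\ge1$ when (7) is met, and the supermartingale is then at least $(L/\delta_{k+1})^3$. By the maximal inequality, this has probability at most $(\delta_{k+1}/L)^3$. Summing over the stages,

$$\mathsf E[Z_k]\le4\delta_{k+1}^3\sum_{L>\delta_{k-1}}\frac1L\le\frac{16\delta_{k+1}^3}{\delta_{k-1}}\le16\eta_k^2\delta_{k+1}^2 .\qquad\square$$

During tracking, let $m_n$ and $a_n$ be the center and scale after time $n$, and put $\Delta_n=m_n-\theta$.

**Lemma 8.** *On $G_k$, at every tracking step, $h:=a_{n-1}^2I_n(r_k)$ is at most $C\eta_k^2$, and*

$$\mathsf E[\Delta_n^2\mid\mathcal F_{n-1}]\le(1-\beta h)\Delta_{n-1}^2+(1+C_1\eta_k)\,h\,a_{n-1}^2, \tag{9}$$

*where $C_1$ is an absolute constant and $\beta=2-C_1\eta_k\ge3/2$.*

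*Proof.* Drop the subscript $n-1$. We have $a\le\delta_{k-1}/2$ and $|\Delta|\le2\delta_{k-1}$, so $a+|\Delta|\le3\eta_kr_k$. Proposition 2 bounds $h$. Projection onto $W$ cannot increase the distance to $\theta\in W$, so Proposition 5 yields

$$\mathsf E[\Delta_n^2\mid\mathcal F_{n-1}]\le\Delta^2-2h\Delta^2+C\eta_kh|\Delta|(a+|\Delta|)+(1+C\eta_k)ha^2 .$$

Now use $2a|\Delta|\le a^2+\Delta^2$. □

**Lemma 9.** *Let $\delta\in[\delta_{k+1},\delta_k]$. Let $T$ be a stopping time at which, if it is finite, run $k$ is tracking with $a_T\le\delta$. Suppose that $a_n\ge(1-\eta_k)\delta$ at all tracking times $n\le T$. Then*

$$\mathsf E[\Delta_T^2;\,G_k,\,T<\infty]\le(1+C\eta_k)\delta^2 .$$

*Moreover, on $G_k$ the process $\Delta_n^2+2a_n^2$ is a supermartingale from the start of tracking.*

*Proof.* Condition on the history at the start of tracking, on the event $G_k$. Put $P_n=a_n^{-2}$. At an active step, $P_n=(1+h)P_{n-1}$ is $\mathcal F_{n-1}$-measurable. Since $(1+h)^\beta(1-\beta h)\le1$, (9) gives

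$$\mathsf E[P_n^\beta\Delta_n^2\mid\mathcal F_{n-1}]\le P_{n-1}^\beta\Delta_{n-1}^2+(1+C\eta_k)\,hP_{n-1}^{\beta-1}.$$

We also have

$$P_n^{\beta-1}-P_{n-1}^{\beta-1}\ge\frac{(\beta-1)h}{1+h}P_{n-1}^{\beta-1}.$$

Hence $P_n^\beta\Delta_n^2-(1+C_2\eta_k)P_n^{\beta-1}$ is a supermartingale for a suitable absolute constant $C_2$. It is bounded up to time $T$.

Let $a_\circ$ and $\Delta_\circ$ be the initial scale and error. Optional stopping and Fatou's lemma give

$$\delta^{-2\beta}\,\mathsf E[\Delta_T^2;\,T<\infty]\le a_\circ^{-2\beta}\Delta_\circ^2+(1+C\eta_k)\delta^{2-2\beta}.$$

Here $|\Delta_\circ|\le2a_\circ$ and $\delta/a_\circ\le3\eta_k$. After multiplication by $\delta^{2\beta}$, the first term on the right is at most $4\delta^2(3\eta_k)^{2\beta-2}\le12\eta_k\delta^2$. This proves the bound.

The last assertion follows from (9) and $a_{n-1}^2-a_n^2=ha_{n-1}^2/(1+h)$. □

**Theorem 10.** *For either schedule, any sequence of conditional noise laws, any $\theta\in\mathcal X$, and $\delta_{k+1}\le\delta<\delta_k$ with $k\ge1$, the four-cell filter has the following properties.*

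1) *At time $T(\delta)$,*

$$\mathsf E\big[(\widetilde\theta_{T(\delta)}-\theta)^2;\,T(\delta)<\infty\big]\le(1+C\eta_k)\,\delta^2 .$$

2) *For every $n$, $\mathsf E[(\widetilde\theta_n-\theta)^2;\,T(\delta)\le n]\le7\delta^2$. If the numbers $I_i(r)$ are nonrandom, then $7$ may be replaced by $1+C\eta_k$.*

3) *On the event that every epoch ends, $\widetilde\theta_n\to\theta$ almost surely.*

*In particular, if $\mathsf E[z_n^2\mid\mathcal F_{n-1}]\le\sigma^2$ for all $n$, then every epoch ends, and with the constant schedule*

$$\mathsf E\big[(\widetilde\theta_n-\theta)^2\big]\le C_\eta\left(\frac{\sigma^2}{n}+\Gamma^2e^{-c_\eta n^{1/3}}\right)\qquad\text{for all }n\ge1. \tag{10}$$

*Proof.* 1) A tracking step divides the scale by at most $(1+C\eta_k^2)^{1/2}$. The time $T(\delta)$ occurs at most two active steps after the scale last exceeded $\delta$, the second step being needed only if run $k$ passed $\delta$ just before pausing in epoch $k-1$. Thus Lemma 9 applies. Add the bound of Lemma 7 to cover the complement of $G_k$.

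2) By Lemma 7 and both parts of Lemma 9, the squared error of run $k$ at time $n$ has expectation at most $(3+C\eta)\delta^2$ on $\{T(\delta)\le n\}$. A later run $j$ supplies the estimate only after the first time $T_j$ at which it tracks with $a\le\delta_j$. The same argument applied at $T_j$ bounds its contribution by $(3+C\eta)\delta_j^2$. The total is at most

$$(3+C\eta)\Big(\delta^2+\sum_{j>k}\delta_j^2\Big)\le7\delta^2 .$$

If the $I_i(r)$ are nonrandom, so are all epochs and scales. Suppose $n\ge T(\delta)$ lies in epoch $j$, let $a_n$ be the scale of run $j$, and put $\delta'=\max\{a_n,\delta_{j+1}\}$. Then $\delta'\le\delta$ and $\delta_{j+1}\le\delta'<\delta_j$. The scale decreases strictly at each active step, so $\widetilde\theta_n=\widetilde\theta_{T(\delta')}$. Apply 1) to $\delta'$.

3) Apply the maximal inequality to $\Delta_n^2+2a_n^2$ from time $T_j$, and Markov's inequality to $Z_j$. The probability that run $j$ ever supplies an estimate with squared error above $\Gamma\delta_j$ is at most $C\delta_j/\Gamma$. These probabilities are summable, so the Borel–Cantelli lemma applies.

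Under the variance bound, (3) and Proposition 6 show that every epoch ends. For the constant schedule they give $T(\delta)\le2\sigma^2/\delta^2+C_\eta\log^3(\Gamma/\delta)$. With this $C_\eta$, choose

$$\delta=\max\left\{2\sigma/\sqrt n,\ \Gamma\exp\big(-(n/2C_\eta)^{1/3}\big)\right\}.$$

If $\delta<\delta_1$, then $T(\delta)\le n$ and 2) gives (10). Otherwise the squared error is at most $4\Gamma^2\le4\delta^2/\eta^2$, which also gives (10). □

**Remark 11.** Suppose the noise law may depend on $\theta$, and assume as in [1] that the measurements lie in $\mathcal X$, are conditionally unbiased, and have conditional variance at most $\sigma^2$. Run the filter with

$$I_n(r)=(\sigma^2+\Gamma r+r^2)^{-1},\qquad D_n=aI_n(r)(x_n-m).$$

Then $I_n(r)\le r^{-2}$ and $|D_n|\le2a/r$. The conditional mean of $D_n$ is $-a\Delta I_n(r)$, and its second moment is at most $a^2I_n(r)$ when $|\Delta|\le r$. These are the only properties used in Section IV-B, so claims 1)–3) of Theorem 10 still hold. Proposition 6 applies with any $v>\sigma^2$. The decaying schedule therefore gives $\limsup_n n\,\mathsf E[(\widetilde\theta_n-\theta)^2]\le\sigma^2$.

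## V. Comparison with Optimal Estimators

We now compare the filter with estimators that have unlimited memory. Give $\theta$ the uniform prior on $\mathcal X$, and let $\mathsf{mse}_n$ and $\mathsf{mmse}_n$ be the Bayes risks at time $n$ of our filter and of the exact posterior mean. In this section, constants may depend on the model and on $\eta$.

We use the van Trees inequality [23]. Suppose the likelihood is absolutely continuous in $\theta$, with mean-zero score and Fisher information $\mathcal J(\theta)$, and let $\lambda$ be an absolutely continuous prior density vanishing at $\pm\Gamma$. Then every estimator has Bayes risk under $\lambda$ at least

$$\Big(\int\mathcal J(\theta)\lambda(\theta)\,\mathrm d\theta+J(\lambda)\Big)^{-1}. \tag{11}$$

### A. Regular Noise

**Corollary 12.** *Use the decaying schedule.*

1) *For i.i.d. noise with any law $\mu$, $\limsup_n n\,\mathsf{mse}_n\le1/J(\mu)$, where $1/\infty=0$. If $J(\mu)<\infty$, then $\mathsf{mse}_n/\mathsf{mmse}_n\to1$.*
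2) *If $\mu_n$ is selected, by any rule based on the past, from a finite family of laws with finite Fisher information, then $\mathsf{mse}_{T(\delta)}/\mathsf{mmse}_{T(\delta)}\to1$ as $\delta\to0$.*

*Proof.* Lower semicontinuity gives $\liminf_{r\to0}J(\mu*\phi_r)\ge J(\mu)$. It also shows that $J(\mu*\phi_r)$ is bounded away from zero on compact subsets of $(0,R]$. Thus, for each $v>1/J(\mu)$, there is a $B$ with $1/J(\mu*\phi_r)\le v+Br^2$ on $(0,R]$. Proposition 6 and claim 2) of Theorem 10 give the upper bound in 1).

For 2), take $w_n=J(\mu_n)/J_{\max}$, where $J_{\max}$ is the largest information in the family. The same argument gives, uniformly over sample paths,

$$\sum_{n\le T(\delta)}J(\mu_n)\le(1+o(1))\,\delta^{-2}.$$

In particular $T(\delta)$ is bounded, and $\mathsf{mse}_{T(\delta)}\le(1+o(1))\delta^2$. The scores of successive measurements are martingale differences. The stopped experiment therefore has Fisher information $\mathsf E\sum_{n\le T(\delta)}J(\mu_n)$.

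Given $\epsilon>0$, choose $\lambda$ in (11) with $J(\lambda)<\infty$ and $\lambda\le(1+\epsilon)/(2\Gamma)$. This gives $\mathsf{mmse}_{T(\delta)}\ge(1-o(1))\delta^2/(1+\epsilon)$. In case 1) it gives $\mathsf{mmse}_n\ge(1-o(1))/((1+\epsilon)nJ(\mu))$. Let $\epsilon\to0$. □

### B. Nonregular Noise

For i.i.d. noise with density $f$, define the Hellinger modulus

$$H(t)=\sup_{|u|\le t}\big\|\sqrt{f(\cdot-u)}-\sqrt f\big\|_2 .$$

It is continuous, nondecreasing and positive for $t>0$. For large $n$, let $\omega_n$ be the smallest solution of $nH(\omega_n)^2=1$.

**Corollary 13.** *Suppose that, for some $A,\gamma,t_0>0$,*

$$H(s)\le A(s/t)^\gamma H(t)\qquad\text{for }0<s\le t\le t_0. \tag{12}$$

*Then, with the constant schedule, $c\,\omega_n^2\le\mathsf{mmse}_n\le\mathsf{mse}_n\le C\omega_n^2$ for all large $n$.*

*Proof.* Put $g=f*\phi_r$, and let $I(r)$ be its Fisher information. The triangle inequality gives $H(r|u|)\le(1+|u|)H(r)$. By convexity of the squared Hellinger distance,

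$$\|\sqrt g-\sqrt f\|_2^2\le\int H(r|u|)^2\phi(u)\,\mathrm du\le C_3^2H(r)^2$$

for an absolute constant $C_3$. Since $\|(\sqrt g)'\|_2=\frac12\sqrt{I(r)}$, for every $K\ge1$ we have

$$H(Kr)\le2C_3H(r)+\tfrac12Kr\sqrt{I(r)} .$$

Choose $K$ with $K^\gamma\ge A(2C_3+1)$. Then (12) implies $r^2I(r)\ge cH(r)^2$ for $r\le t_0/K$. On compact subsets of $(0,R]$, both $I$ and $H$ are bounded above and away from zero. After changing constants, this inequality and (12) therefore hold up to $R$.

Claim 2) of Proposition 6, together with $H^2\le2$, now gives

$$T(\delta)\le\frac{C}{H(\delta)^2}\sum_{j\ge0}(j+1)^24^{-\gamma j}\le\frac{C}{H(\delta)^2}.$$

By (12), this is at most $n$ when $\delta$ is a sufficiently large fixed multiple of $\omega_n$. Theorem 10 gives the upper bound.

The lower bound is Le Cam's two-point argument [12]. The laws of $n$ measurements under $\theta$ and $\theta+\omega_n$ have Hellinger affinity at least $(1-\frac1{2n})^n\ge\frac12$. The minimum of their densities thus has integral at least $1/8$, so the two risks of any estimator sum to at least $\omega_n^2/16$. Integrating over $\theta\in[-\Gamma,\Gamma-\omega_n]$ gives $\mathsf{mmse}_n\ge\omega_n^2/64$ once $\omega_n\le\Gamma$. □

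Condition (12) holds in each of the following cases.

- A density of bounded variation with a jump, however many modes it has, satisfies $H(t)^2\asymp t$ as $t\to0$. The MSE is then of order $n^{-2}$.
- The power singularities of [13] have $H(t)^2\asymp t^p$ with $0<p<2$. The MSE is of order $n^{-2/p}$.
- Every log-concave density satisfies (12) with $\gamma=1/2$. Indeed, marginals of log-concave functions are log-concave [24], so $F(t)=-\log\int\sqrt{f(x)f(x-t)}\,\mathrm dx$ is convex and even, with $F(0)=0$. Hence $F(s)\le(s/t)F(t)$, and $H^2=2(1-e^{-F})\asymp F$ near zero.

### C. Arbitrary Noise

Without (12), we do not claim to match the exact Bayes filter, which may exploit isolated fine features of the noise law. We show instead that any gain beyond logarithmic factors must come at the expense of tolerance to measurement jitter.

Call an estimator *$(\delta,M)$-stable* if, for every $s\ge\delta$ and $\theta\in\mathcal X$, its root MSE is at most $Ms$ when it is given $\theta+z_i+\xi_i$ in place of (1). Here $(\xi_i)$ is any i.i.d. sequence with $\mathsf E\xi_i^4\le s^4$, independent of everything else, whose law is unknown to the estimator. The choice $\xi_i=0$ is allowed, so a stable estimator has root MSE at most $M\delta$ in the original model.

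**Theorem 14.** *Let the noise be i.i.d. with any law $\mu$. For $\delta<\delta_1$, put*

$$N^*(\delta)=\sup_{\delta\le r\le R}\frac1{r^2J(\mu*\phi_r)} .$$

1) *With the constant schedule, $\widetilde\theta_n$ is $(\delta,M_\eta)$-stable for all $n\ge C_\eta N^*(\delta)\log^3(\Gamma/\delta)$. Both constants depend only on $\eta$.*
2) *For each $M$, every $(\delta,M)$-stable estimator based on $n\ge1$ measurements has $n\ge cN^*(\delta)$, where $c>0$ does not depend on $\delta$ or on the estimator.*

*Proof.* 1) Proposition 2 bounds $N^*(\delta)$ below by an absolute constant, so Proposition 6 gives $T(\delta)\le n$. The epochs are nonrandom and unaffected by jitter. The estimate therefore comes from a fixed run $j$ with $\delta_{j-1}\le\delta/\eta^2$.

Jitter with law $\nu$ replaces the density $g$ of $y_n-\theta$ by $g*\nu$. For $s\le r$, claim 3) of Proposition 2 gives

$$\|g*\nu-g\|_g\le C\sqrt I\;\mathsf E\big[|\xi_1|(1+|\xi_1|/r)^3\big]\le Cs\sqrt I,$$

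with absolute constants. In a search stage, $|\sqrt{(1-D_n)/(1+D_n)}-1|\le2|D_n|$. By Cauchy–Schwarz and Proposition 5, jitter thus changes the left side of (8) by at most $CasI$. For a small absolute constant $c_0$, that side is still at most $1-a^2I/4$ whenever $s\le c_0L$.

This is all that the proof of Lemma 7 needs. Losing $\theta$ in a stage with $L\ge s/c_0$ therefore contributes at most $\delta^2$ to the MSE. If $\theta$ survives those stages, it shares with the estimate a window of half-width at most $\max\{s/c_0,\delta/\eta^2\}$. Since $\delta\le s$, stability follows.

2) For $r\in[\delta,R]$, take jitter with density $\phi_r$. By (2) it is admissible with $s=C_4r$, for an absolute constant $C_4\ge1$. Apply (11) with a prior of information $C/\Gamma^2$ to obtain

$$M^2C_4^2r^2\big(nJ(\mu*\phi_r)+C/\Gamma^2\big)\ge1 .$$

Hence $n\ge c/(r^2J(\mu*\phi_r))$ whenever $r$ is below a small multiple of $\Gamma/M$. For the remaining $r\le R$, the quantity $1/(r^2J(\mu*\phi_r))$ is bounded, so the same inequality holds after decreasing $c$. □

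## VI. Conclusions and Future Work

We have shown that a histogram filter with four moving cells converges to the true location under dependent noise, with no contraction hypothesis. It has the exact Bayes risk asymptotically for regular noise and the optimal order under (12). For every i.i.d. noise law it is within logarithms of the best jitter-tolerant estimator. All of these results rest on Proposition 2, by which band-limited dither makes every noise law locally regular with the same constants.

The guarantees concern the point estimate; four cells do not describe the shape of the posterior. We have assumed exact arithmetic and have neither optimized the constants nor run simulations. The transient term in (10) also decays more slowly than the geometric transient that [1] obtains from its contraction hypothesis. It would be useful to shorten this transient and to close the logarithmic gap in Theorem 14.

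In $d$ dimensions, one copy of the filter can be run on each coordinate with its marginal noise law. The proofs of Section IV are unchanged when $\mathcal F_n$ includes the other coordinates, so (10) holds coordinatewise with $4d$ cells. Attaining the bound given by the full smoothed Fisher information matrix with so few cells is left for future work.
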